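\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{ex}{Example}
\newtheorem{definition}{Definition}

\newcommand{\lsr}{\check\rho}
\newcommand{\re}{\mathbb R}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\inter}{int}

\title{Short proofs of two asymptotic properties of cone-preserving
matrix semigroups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give short proofs of two theorems of Jungers on matrices with a common
invariant cone, the first one in a corrected form.

The first concerns the continuity of the joint spectral subradius at a compact
set that preserves an embedded pair of cones. For arbitrary perturbations the
statement is false. For perturbations that preserve the outer cone, which the
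original proof tacitly assumes, a single induction gives continuity, and even a
Lipschitz bound at the given set.

The second says that the maximal trace and the maximal spectral radius of
products of length $t$, raised to the power $1/t$, tend to the joint spectral
radius if the matrices preserve a proper cone and one of them is primitive. We
prove it for all bounded sets with these properties, by multiplying each product
by one fixed power of the primitive matrix.
\end{abstract}

\section{Introduction}

Much of Perron--Frobenius theory rests on the fact that a nonnegative matrix
preserves inequalities between vectors. This fact is available for any
\emph{proper cone} $K\subset\re^n$, by which we mean a closed convex cone that
has interior points and contains no line. We write $u\le_K v$ for $v-u\in K$.
A matrix $A$ is called \emph{$K$-nonnegative} if $AK\subset K$, or equivalently
if it preserves $\le_K$. It is \emph{$K$-positive} if
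$A(K\setminus\{0\})\subset\inter K$, and \emph{$K$-primitive} if it is
$K$-nonnegative and has a $K$-positive power. We call a vector $f$
\emph{strictly positive on $K$} if $f^Tv>0$ for all $v\in K\setminus\{0\}$. Every
proper cone admits such vectors: they form the interior of the dual cone.

Beyond elementary facts, our proofs rely on only one outside result. It is the
following classical theorem, and it is needed only in
Section~\ref{section-trace}.

\begin{theorem}[Perron--Frobenius theorem for cones; see {\cite{KR,ST}}]
\label{thm-pf}
Let $P$ be $K$-primitive. Its spectral radius $\lambda$ is positive and is an
algebraically simple eigenvalue, and all other eigenvalues have smaller modulus.
There are eigenvectors $Px=\lambda x$ and $P^Tf=\lambda f$ with $x\in\inter K$,
$f$ strictly positive on $K$, and $f^Tx=1$. In particular,
$P^s/\lambda^s\to xf^T$ as $s\to\infty$.
\end{theorem}

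Throughout, $K$ is a proper cone, $|\cdot|$ is the Euclidean norm and
$\|\cdot\|$ is the associated operator norm. Sets of matrices are nonempty and
bounded, and $\Sigma^t$ stands for the set of products of $t$ matrices from
$\Sigma$. We study the fastest and the slowest growth of these products,
introduced in \cite{RS} and \cite{Gu} respectively (see \cite{Jbook} for
background).

\begin{definition}
The \emph{joint spectral radius} and the \emph{joint spectral subradius} of
$\Sigma\subset\re^{n\times n}$ are
\[
\rho(\Sigma)=\lim_{t\to\infty}\,\sup_{A\in\Sigma^t}\|A\|^{1/t},
\qquad
\lsr(\Sigma)=\lim_{t\to\infty}\,\inf_{A\in\Sigma^t}\|A\|^{1/t}.
\]
\end{definition}

Jungers \cite{J} stated two theorems on these quantities. The first
\cite[Theorem~3]{J} asserts that $\lsr$ is continuous at every compact set that
preserves an embedded pair of cones. \emph{As stated there, with no restriction
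on the perturbations, it is false} (Example~\ref{ex-rotation}). Its proof needs
the perturbed matrices to preserve the outer cone. In
Section~\ref{section-continuity} we prove the theorem under this hypothesis, and
obtain a Lipschitz bound in place of mere convergence. Its corollary for compact
sets of positive matrices holds for arbitrary perturbations, and we recover it in
that form.

The argument of \cite{J} combines the upper semicontinuity of $\lsr$, a conic
lower bound, and a theorem of Protasov, Jungers and Blondel
\cite[Theorem~2.12]{PJB}, applied to a high power $\Sigma^t$, which provides a
vector that all the matrices expand at nearly the optimal rate. We use none of
these tools. We simply compare a perturbed trajectory with the unperturbed one,
step by step.

Later work has treated other hypotheses. Bochi and Morris \cite{BM} proved local
Lipschitz continuity on $1$-dominated compact sets of invertible matrices, by
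constructing an analogue of a Barabanov norm. Mohammadpour \cite{Moh} studied
invertible cocycles under a cone condition. Akian, Gaubert, Marchesini and Morris
\cite{AGMM} proved the continuity of a two-player generalization of $\rho$ and
$\lsr$ under a positivity condition. Our Theorem~\ref{thm-main} requires neither
invertibility nor strict invariance of a cone.

The second theorem \cite[Theorem~6]{J} describes the growth of the maximal trace
and of the maximal spectral radius of products, when the matrices are
$K$-nonnegative and one of them is $K$-primitive. We prove it in full in
Section~\ref{section-trace}, without the Kronecker powers used in \cite{J}.

\section{Continuity of the subradius within a cone}\label{section-continuity}

Let $D$ be the Hausdorff distance between sets of matrices. Thus, if
$D(\Sigma,\Sigma')<\delta$, each matrix in either set lies within $\delta$ of a
matrix in the other. The joint spectral radius is continuous for this distance,
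while the subradius is in general only upper semicontinuous \cite{Jbook}.

\begin{definition}[\cite{PJB}]
A closed convex cone $K'\neq\{0\}$, possibly with empty interior, is
\emph{embedded} in $K$ if $K'\setminus\{0\}\subset\inter K$. If moreover every
matrix of $\Sigma$ maps each of the two cones into itself, then $(K,K')$ is an
\emph{invariant pair} for $\Sigma$.
\end{definition}

Theorem~3 of \cite{J} claims that $\lsr(\Sigma_k)\to\lsr(\Sigma)$ whenever
$\Sigma$ is compact, has an invariant pair, and $D(\Sigma_k,\Sigma)\to0$. The
next example shows that some condition on $\Sigma_k$ is needed. The device of
replacing the identity by a small rotation comes from \cite[Example~1.1]{BM},
which would serve equally well. For pairs that contain a matrix of rank one, see
also \cite{Mor}.

\begin{ex}\label{ex-rotation}
Let $R_k$ be the rotation of the plane through the angle $\pi/(2k)$, and let
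\[
P=\frac12\begin{pmatrix}1&1\\1&1\end{pmatrix},\qquad
\Sigma=\{I,P\},\qquad \Sigma_k=\{R_k,P\}.
\]
The cones $K=\re^2_+$ and $K'=\{v: v_1/2\le v_2\le 2v_1\}$ form an invariant pair
for $\Sigma$, and $D(\Sigma_k,\Sigma)\to0$. Every product of matrices in $\Sigma$
equals $I$ or $P$, so $\lsr(\Sigma)=1$. But $R_k^k$ sends the range of $P$ to its
kernel. Hence $PR_k^kP=0$, and $\lsr(\Sigma_k)=0$ for every $k$.
\end{ex}

The gap in \cite{J} is in the last line of the proof, where a lemma on
$K$-nonnegative sets is applied to the perturbed set. We therefore make this
hypothesis explicit.

We need one standard observation (see for instance \cite[Section~2]{PJ}): on
$K$-nonnegative matrices, the norm can be replaced by a linear function.

\begin{lemma}\label{lem-linear}
Let $x\in\inter K$ and let $f$ be strictly positive on $K$. Then $Ax\ne0$ for
every nonzero $K$-nonnegative matrix $A$, and there is $c>0$ such that
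\[
c\,\|A\|\le f^TAx\le |f|\,|x|\,\|A\|
\qquad\text{for all $K$-nonnegative $A$.}
\]
\end{lemma}

\begin{proof}
If $Ax=0$, then $\pm Ay=A(x\pm y)\in K$ for all small $y$. As $K$ contains no
line, this forces $A=0$. Hence $f^TAx$ is positive on the compact set of
$K$-nonnegative matrices of norm one, and we let $c$ be its minimum there. The
upper bound is the Cauchy--Schwarz inequality.
\end{proof}

It is classical, and lies behind the use of Thompson's metric in
Perron--Frobenius theory, that entrywise bounds
$(1-\epsilon)A\le B\le(1+\epsilon)A$ between nonnegative matrices pass to
products. Such bounds can fail for $B$ arbitrarily close to $A$: for $A=I$ they
force $B$ to be diagonal. The point of the proof below is that they do hold on the
vectors of $K'$, and that the unperturbed trajectory never leaves $K'$.

\begin{theorem}\label{thm-main}
Let $\Sigma$ be a compact set of matrices with an invariant pair $(K,K')$. There
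are $r>0$ and $C\ge0$ such that every set $\Sigma'$ of $K$-nonnegative matrices
with $D(\Sigma,\Sigma')<r$ satisfies
\begin{equation}\label{eq-lip}
|\lsr(\Sigma')-\lsr(\Sigma)|\le C\,D(\Sigma,\Sigma').
\end{equation}
In particular, $\lsr(\Sigma_k)\to\lsr(\Sigma)$ for every sequence of sets
$\Sigma_k$ of $K$-nonnegative matrices that converges to $\Sigma$.
\end{theorem}

\begin{proof}
If $0\in\Sigma$, then $\lsr(\Sigma)=0$ and
$\lsr(\Sigma')\le\inf_{B\in\Sigma'}\|B\|\le D(\Sigma,\Sigma')$. So assume that
$0\notin\Sigma$. The compact set $\{Av: A\in\Sigma,\ v\in K',\ |v|=1\}$ lies in
$K'$ and, by Lemma~\ref{lem-linear}, does not contain $0$. It therefore lies in
$\inter K$, and $K$ contains its closed $r$-neighborhood for some $r>0$.

Let $D(\Sigma,\Sigma')/r<\epsilon<1$. If $A\in\Sigma$ and
$\|B-A\|\le\epsilon r$, then $Av\pm\epsilon^{-1}(B-A)v\in K$ for every unit vector
$v\in K'$. Equivalently,
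\begin{equation}\label{eq-step}
(1-\epsilon)Av\ \le_K\ Bv\ \le_K\ (1+\epsilon)Av\qquad\text{for all }v\in K'.
\end{equation}

Fix a nonzero $x\in K'$. Whenever $A_j\in\Sigma$ and $B_j\in\Sigma'$ satisfy
$\|B_j-A_j\|\le\epsilon r$ for $j=1,\dots,t$, we have
\begin{equation}\label{eq-traj}
(1-\epsilon)^tA_t\cdots A_1x\ \le_K\ B_t\cdots B_1x\ \le_K\
(1+\epsilon)^tA_t\cdots A_1x .
\end{equation}
Indeed, this is trivial for $t=0$. To pass from $t$ to $t+1$, multiply
\eqref{eq-traj} by $B_{t+1}$, which preserves $\le_K$, and then apply
\eqref{eq-step} to $A_{t+1}$, $B_{t+1}$ and $v=A_t\cdots A_1x\in K'$.

Now let $f$ be strictly positive on $K$, and apply $f^T$ to \eqref{eq-traj}. Every
sequence in one of the two sets can be matched as above with a sequence in the
other, so
\[
(1-\epsilon)^t\inf_{A\in\Sigma^t}f^TAx\ \le\ \inf_{B\in(\Sigma')^t}f^TBx\ \le\
(1+\epsilon)^t\inf_{A\in\Sigma^t}f^TAx .
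\]
Take $t$-th roots and let $t\to\infty$. By Lemma~\ref{lem-linear},
\[
(1-\epsilon)\lsr(\Sigma)\le\lsr(\Sigma')\le(1+\epsilon)\lsr(\Sigma).
\]
Letting $\epsilon$ decrease to $D(\Sigma,\Sigma')/r$ gives \eqref{eq-lip} with
$C=\lsr(\Sigma)/r$.
\end{proof}

Note that $\Sigma'$ need not be closed, and need not preserve $K'$. Near a compact
set of $K$-positive matrices it preserves $K$ automatically, which gives
\cite[Corollary~1]{J}.

\begin{cor}
Let $\Sigma$ be a compact set of $K$-positive matrices, for instance of matrices
with positive entries. Then \eqref{eq-lip} holds, for some $C$, for all sets
$\Sigma'\subset\re^{n\times n}$ close enough to $\Sigma$. Moreover, $\lsr$ is
continuous at every compact set in a neighborhood of $\Sigma$.
\end{cor}

\begin{proof}
The convex hull $T$ of $\{Av:A\in\Sigma,\ v\in K,\ |v|=1\}$ is a compact subset of
$\inter K$, so it generates a closed convex cone $K'$ embedded in $K$. Since
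$AK'\subset AK\subset K'$ for $A\in\Sigma$, the pair $(K,K')$ is invariant. If
$D(\Sigma,\Sigma')$ is smaller than the distance from $T$ to the boundary of $K$,
all matrices of $\Sigma'$ are $K$-positive. Theorem~\ref{thm-main} then gives the
first assertion. The second follows by applying the first to each nearby compact
set.
\end{proof}

\section{Asymptotic regularity of traces and spectral radii}\label{section-trace}

The joint spectral radius can also be read from the eigenvalues of products. For
a finite set $\Sigma$,
\[
\rho(\Sigma)=\limsup_{t\to\infty}\,\max_{A\in\Sigma^t}\rho(A)^{1/t}
=\limsup_{t\to\infty}\,\max_{A\in\Sigma^t}|\trace A|^{1/t},
\]
by theorems of Berger and Wang \cite{BW} and of Chen and Zhou \cite{CZ}. Neither
sequence converges in general. Xu \cite{Xu} obtained convergence for finite sets
of nonnegative matrices that contain a primitive one. Jungers
\cite[Theorem~6]{J} extended this to all proper cones. His proof shows that the
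Kronecker powers of a primitive matrix are primitive for the tensor powers of the
cone, and then invokes the approximation theorem of Blondel and Nesterov
\cite{BN}.

Our proof uses none of these results. It turns a product of large norm into a
product of large trace by appending a factor of fixed length. This kind of device
is familiar. For nonnegative matrices, Bui \cite{Bui} appends short paths in a
graph to move a large entry to the diagonal, and goes on to extend Xu's theorem.
Factors of bounded length also serve to compare singular values with eigenvalues
in \cite{BS}. Here one and the same factor works for every product.

\begin{theorem}\label{thm-trace}
Let $\Sigma$ be a bounded set of $K$-nonnegative matrices that contains a
$K$-primitive matrix $P$. Then
\[
\lim_{t\to\infty}\Big(\sup_{A\in\Sigma^t}\trace A\Big)^{1/t}
=\lim_{t\to\infty}\Big(\sup_{A\in\Sigma^t}\rho(A)\Big)^{1/t}
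=\rho(\Sigma).
\]
\end{theorem}

A $K$-nonnegative matrix may have negative trace, which is why we take the root
after the supremum. The proof shows that this supremum is positive for all
large~$t$.

\begin{proof}
Take $\lambda,x,f$ from Theorem~\ref{thm-pf}, and then $c$ from
Lemma~\ref{lem-linear}. Fix $s$ so large that $E=P^s/\lambda^s-xf^T$ has norm at
most $c/(2n)$. Every matrix $M$ satisfies $|\trace M|\le n\rho(M)\le n\|M\|$.
Hence, for every $K$-nonnegative $A$,
\[
\lambda^{-s}\trace(P^sA)=f^TAx+\trace(EA)\ \ge\ c\|A\|-n\|E\|\,\|A\|
\ \ge\ \frac c2\,\|A\| .
\]
If $t>s$ and $A\in\Sigma^{t-s}$, then $P^sA\in\Sigma^t$. Therefore
\[
\frac{c\lambda^s}{2}\sup_{A\in\Sigma^{t-s}}\|A\|
\ \le\ \sup_{A\in\Sigma^t}\trace A
\ \le\ n\sup_{A\in\Sigma^t}\rho(A)
\ \le\ n\sup_{A\in\Sigma^t}\|A\| .
\]
The first term is positive because $P^{t-s}\ne0$. By the definition of the joint
spectral radius, the $t$-th roots of the first and last terms both tend to
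$\rho(\Sigma)$, and the theorem follows.
\end{proof}

\end{document}
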